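# Sharp Guarantees for Certified Shortcut Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A segmenter trained on coarse masks can learn to rely on artefacts near the lesion. Anonymous (2026) showed that an $(\varepsilon,\delta)$-certified unlearning operator keeps the resulting spurious mutual information within $\mathcal O(\varepsilon)+\mathcal O(\delta\log(1/\delta))$ of a fine-mask reference. That theorem needs small budgets, a non-degenerate reference and artefacts that never overlap the lesion, and its constants depend on the data. We remove these assumptions and determine the worst case. For $\delta=0$ we obtain the exact pixel-level and global bounds, at every $\varepsilon$ and every level of reference information. They do not depend on the number of classes. The excess information is quadratic in $\varepsilon$ for a shortcut-free reference, and the pixel-level bound is exactly a factor $e^{2\varepsilon}$ above an explicit threshold. For $\delta>0$ our upper and lower bounds agree up to a term linear in $\delta$. In the original non-overlapping model we give the exact range for every instance and every $(\varepsilon,\delta)$, and show that the additive $\mathcal O(\varepsilon)$ error of the earlier pixel-level theorem can be deleted.

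## 1 Introduction

Ink marks in dermoscopy and chest tubes in radiography predict disease without being part of it. Coarse annotations often include such artefacts, and finer annotations reduce the information they carry about the label (Saab et al., 2022). Anonymous (2026) proposed to correct a trained segmenter by unlearning the surplus pixels of its coarse masks, and linked the unlearning certificate to this information.

Let $I_0$ and $\hat I$ be the mutual information between artefact and pathology at a pixel flagged by the reference and by the unlearned model, respectively. Theorem 3.3 of that paper gives

$$|\hat I-I_0|\le 2\varepsilon I_0+\mathcal O(\varepsilon)+\mathcal O(\delta\log(1/\delta)),\tag{1}$$

and its Corollary 3.5 sums the estimate over the image. To our knowledge this is the strongest existing guarantee of its kind. Its constants are implicit, it excludes occluding artefacts such as hair, and it gives the same order of error for a perfect reference as for a poor one. We ask how much spurious information a certificate really permits.

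**Our Contributions.**

- **The worst case for arbitrary data.** We prove explicit pixel-level and global bounds for every joint law of artefact and pathology, every reference and every budget (Theorems 3.2 and 3.6). Both are exact at $\delta=0$, and both have the optimal coefficient of $\delta\log(1/\delta)$.
- **A complete answer under disjoint support.** In the model of Anonymous (2026) we characterise all attainable values of the spurious information. The dependence on $\varepsilon$ is purely multiplicative (Theorem 3.4).
- **A linear bound on reliance.** For a shortcut-free reference, we improve the bound on the accuracy obtainable from the artefact from $\mathcal O(\sqrt{\varepsilon+\delta\log(1/\delta)})$ to $\varepsilon/2+\mathcal O(\delta)$. The constant $1/2$ is optimal (Proposition 3.7).

## 2 Theoretical Formulation

### 2.1 Preliminaries

**Information measures.** Logarithms are natural. We write $h$ for binary entropy, $D$ for relative entropy and $d(t\|q)$ for binary relative entropy. For a measure $\mu$ on a finite product set, $|\mu|$ is its mass and $I(\mu)$ is the mutual information of $\mu/|\mu|$. Put $F(\mu):=|\mu|I(\mu)$, with $F(0)=0$.

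**Segmentation.** An image $X$ with $N$ pixels has a pathology mask $Y$ and an artefact mask $S$. Their entries lie in $\{0,\dots,K\}$, where $0$ means absent. The law of $(X,Y,S)$ is arbitrary.

**Definition 2.1** (Certified pair; cf. Sekhari et al., 2021)**.** Let $\varepsilon>0$ and $0\le\delta<1$. A reference model and an unlearned model form an *$(\varepsilon,\delta)$-certified pair* if, for each training set, their laws $R,\hat R$ satisfy $\hat R(\mathcal T)\le e^\varepsilon R(\mathcal T)+\delta$ and $R(\mathcal T)\le e^\varepsilon\hat R(\mathcal T)+\delta$ for all measurable sets $\mathcal T$ of models.

Given the training set, the models are drawn independently of $(X,Y,S)$. Their output masks are $Z$ (reference) and $\hat Z$ (unlearned). Anonymous (2026) takes $Z$ to be a fine annotation $Y^{(r_2)}$. We allow any reference, including the noisy retrained model against which that paper's algorithm is certified.

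### 2.2 What a Certificate Says at a Pixel

Fix a pixel $(i,j)$ and a class $k>0$. Let $\pi$ be the law of $(S_{ij},Y_{ij})$. On its support define

$$w(s,y):=\mathbb P(Z_{ij}=k\mid S_{ij}=s,Y_{ij}=y),\qquad \mu:=\pi w,\qquad p:=|\mu|,$$

and define $\hat w,\hat\mu,\hat p$ from $\hat Z$ in the same way.

**Lemma 2.2** (Projection and realisation)**.** *(a) Every certified pair satisfies*

$$\hat w\le e^\varepsilon w+\delta,\qquad w\le e^\varepsilon\hat w+\delta,\tag{2}$$

$$1-\hat w\le e^\varepsilon(1-w)+\delta,\qquad 1-w\le e^\varepsilon(1-\hat w)+\delta.\tag{3}$$

*(b) Suppose $X$ determines $(S,Y)$, and fix $k$. Any family of $[0,1]$-valued pairs $(w,\hat w)$ satisfying (2)–(3), one for each pixel, is realised by a single certified pair.*

Part (a) is the projection argument of Anonymous (2026, Lemma D.3). Part (b) uses the four-point mechanism of Kairouz et al. (2015). We prove both in Appendix A.2.

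## 3 From Certified Unlearning to Sharp Shortcut Bounds

### 3.1 The Shortcut Objective

At a pixel with $p,\hat p>0$, set

$$I_0:=I(\mu)=I(S_{ij};Y_{ij}\mid Z_{ij}=k),\qquad \hat I:=I(\hat\mu),\qquad J:=I(\pi).$$

Thus $J$ is the dependence present in the data before any prediction. It is at most $H(Y_{ij})\le\log(K+1)$.

**Definition 3.1** (Global spurious mutual information; Anonymous, 2026)**.**

$$\mathcal S_k(Z):=\sum_{i,j}\mathbb P(Z_{ij}=k)\,I(S_{ij};Y_{ij}\mid Z_{ij}=k),\qquad \mathcal S_{\rm global}(Z):=\max_{k>0}\mathcal S_k(Z).$$

The parameter $\delta$ will enter through its ratio $\kappa$ to the prediction mass, by way of

$$\rho(\kappa,J):=\kappa J+\kappa\log(1+1/\kappa),\qquad \rho(0,J):=0.$$

An *instance* consists of a finite $K$, a data law and a certified pair.

### 3.2 The Pixel-Level Worst Case

Let $T(t):=e^{2\varepsilon}t/(1-t+e^{2\varepsilon}t)$. For $x\ge0$ and $0<t<1$, let $q(t,x)$ be the unique $q\in(0,t]$ with $d(t\|q)=x$. Define

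$$\Phi_\varepsilon(x):=\sup_{0<t<1}d\big(T(t)\,\|\,q(t,x)\big).$$

**Theorem 3.2** (Sharp pixel-level bound)**.** *(a) Assume (2) and $p,\hat p>0$, and let $\kappa:=\delta/\hat p$. Then*

$$\hat I\le\Phi_\varepsilon(I_0)+\rho(\kappa,J)+\kappa\big(\Phi_\varepsilon(I_0)+3\big).$$

*The same holds with the two masks exchanged.*

*(b) Fix $\varepsilon>0$, $I_0\ge0$, $J>0$ and $\kappa\in[0,1)$. Over instances with these parameters,*

$$\sup\hat I\ge\Phi_\varepsilon(I_0)+\rho(\kappa,J)-\kappa\big(\Phi_\varepsilon(I_0)+1\big).$$

*In particular, for $\delta=0$ the supremum equals $\Phi_\varepsilon(I_0)$.*

The proof is in Appendix A.4. The next result describes $\Phi_\varepsilon$ (proof in Appendix A.5).

**Proposition 3.3** (Shape of the worst case)**.** *Let $x_*:=2\varepsilon/(e^{2\varepsilon}-1)<1$.*

1. *$\Phi_\varepsilon(x)=e^{2\varepsilon}x$ for $x\ge x_*$, and $\Phi_\varepsilon(x)>e^{2\varepsilon}x$ for $x<x_*$.*
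2. *$\operatorname{arsinh}\sqrt{2\Phi_\varepsilon(x)}\le\operatorname{arsinh}\sqrt{2x}+\varepsilon$.*
3. *$\Phi_\varepsilon(0)=x_*-1-\log x_*\le\varepsilon^2/2$.*

The value in item 3 is the maximal relative entropy of a bounded-range mechanism, found by Dong et al. (2020). By item 2, every $(\varepsilon,0)$-certified pair obeys

$$\Big|\operatorname{arsinh}\sqrt{2\hat I}-\operatorname{arsinh}\sqrt{2I_0}\Big|\le\varepsilon.$$

For $\varepsilon\le1$ this gives $|\hat I-I_0|=\mathcal O(\varepsilon^2+\varepsilon\sqrt{I_0}+\varepsilon I_0)$ with an absolute constant.

### 3.3 The Exact Range under Disjoint Support

Anonymous (2026) assumes *disjoint support*: $Y_{ij}\ne0$ implies $S_{ij}=0$. A measure on the support of $\pi$ then has a *triple* $(a,b,c)$, consisting of its masses on lesion ($y\neq0$), artefact ($s\ne0$) and clean background ($s=y=0$). Define

$$g(a,b,c):=(a+b+c)\log(a+b+c)+c\log c-(a+c)\log(a+c)-(b+c)\log(b+c).$$

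Let $(a^\pm,b^\pm,c^\pm)$ be the triple of $\pi w^\pm$, where

$$w^+:=\min\{1,\ e^\varepsilon w+\delta,\ 1-e^{-\varepsilon}(1-w-\delta)\},$$

$$w^-:=\max\{0,\ e^{-\varepsilon}(w-\delta),\ 1-\delta-e^\varepsilon(1-w)\}.$$

**Theorem 3.4** (Exact range and multiplicative stability)**.** *Assume disjoint support.*

*(a) For a certified pair, the triple of $\hat\mu$ lies in $[a^-,a^+]\times[b^-,b^+]\times[c^-,c^+]$, and $\hat I$ is the value of $g(a,b,c)/(a+b+c)$ at that triple. Moreover,*

$$\sum_{i,j}g(a^-,b^-,c^+)\le\mathcal S_k(\hat Z)\le\sum_{i,j}g(a^+,b^+,c^-).\tag{4}$$

*If $X$ determines $(S,Y)$, every point of the box and both ends of (4) are attained by certified pairs with the given $\pi$ and $w$.*

*(b) Assume only (2) and $p,\hat p>0$. Let $\kappa=\delta/\hat p$ and $r:=\kappa\log(1+1/\kappa)+4\kappa$. Then*

$$e^{-\gamma}I_0-r\le\hat I\le e^{\gamma}I_0+r\tag{5}$$

*with $\gamma=4\varepsilon$. If $\alpha:=\mathbb P(Y_{ij}=0\mid Z_{ij}=k)\le1/e$, then (5) also holds with $\gamma=e^{2\varepsilon}-1$.*

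*(c) Already for $K=1$, $\gamma$ cannot be smaller than $4\varepsilon$ in general, or smaller than $2\varepsilon$ when $\alpha\le1/e$. The coefficient of $\kappa\log(1+1/\kappa)$ cannot be smaller than $1$.*

The proof is in Appendix A.6.

*Remark 3.5* (Comparison with (1)). The hypotheses of (1) include $\alpha\le1/e$, through the choice of the refinement threshold $r_0$. For $\varepsilon\le1$, (5) therefore gives

$$|\hat I-I_0|\le\big(2\varepsilon+\mathcal O(\varepsilon^2)\big)I_0+\kappa\log(1+1/\kappa)+4\kappa,$$

with an absolute implied constant. Since $\hat p\ge e^{-\varepsilon}(p-\delta)$, this implies (1). It has no additive error in $\varepsilon$ and needs no non-degeneracy condition. A reference with $I_0=0$ yields $\hat I=0$ under any $(\varepsilon,0)$ certificate.

### 3.4 Main Result: The Global Worst Case

We return to arbitrary data. The global objective weights each pixel by its prediction mass, which unlearning also changes. Its worst case is governed by the capacity of a binary channel,

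$$C(u,v):=\max_{0\le t\le1}\big[h(tu+(1-t)v)-t\,h(u)-(1-t)h(v)\big].$$

Define

$$G_\varepsilon(x):=\inf_{\lambda>e^\varepsilon}\lambda\big[x+C(e^\varepsilon/\lambda,\ e^{-\varepsilon}/\lambda)\big].$$

Let $M:=\max_{k>0}\sum_{i,j}\mathbb P(Z_{ij}=k)$ be the largest expected area that the reference assigns to a class. Assume $M>0$, and put

$$x:=\frac{\mathcal S_{\rm global}(Z)}M,\qquad\bar\kappa:=\frac{N\delta}M,\qquad\bar J:=\frac1N\sum_{i,j}I(S_{ij};Y_{ij}).$$

**Theorem 3.6** (Sharp global bound)**.** *(a) If (2) holds at every pixel and for every class $k>0$, then*

$$\frac{\mathcal S_{\rm global}(\hat Z)}M\le G_\varepsilon(x)+\rho(\bar\kappa,\bar J)+(\varepsilon+3)\bar\kappa.$$

*The same holds with the two masks exchanged.*

*(b) Fix $N$, $\varepsilon>0$, $x\ge0$, $\bar J>0$ and $\bar\kappa\ge0$. Over instances with these parameters,*

$$\sup\frac{\mathcal S_{\rm global}(\hat Z)}M\ge G_\varepsilon(x)+\rho(\bar\kappa,\bar J)-\varepsilon\bar\kappa.$$

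*In particular, for $\delta=0$ the supremum equals $G_\varepsilon(x)$.*

*(c) $G_\varepsilon(x)\le e^\varepsilon\big(\sqrt x+\sinh(\varepsilon)/\sqrt2\big)^2$.*

The proof is in Appendix A.7. No individual pixel needs a lower bound on its prediction mass. Part (b) shows that a useful worst-case guarantee requires $\delta$ to be small relative to the foreground fraction $M/N$.

**Consequences for reliance.** For a law $P$ of $(S_{ij},Y_{ij})$, the Bayes accuracy gained by observing the artefact is

$$\operatorname{Adv}(P):=\sum_s\max_yP(s,y)-\max_y\sum_sP(s,y).$$

**Proposition 3.7** (Linear shortcut advantage)**.** *Under the hypotheses of Theorem 3.2(a),*

$$\operatorname{Adv}(\hat\mu/\hat p)\le\sqrt{\Phi_\varepsilon(I_0)/2}+2\kappa.$$

*If $I_0=0$, this is at most $\varepsilon/2+2\kappa$. An instance with $K=1$ and $I_0=\delta=0$ has advantage $\tanh(\varepsilon)/2$.*

The proof is in Appendix A.8.

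## 4 Related Work

**Certified unlearning and shortcuts.** Sekhari et al. (2021), Koloskova et al. (2025) and Dolgova & Stich (2026) construct certified operators. Saab et al. (2022) relate the precision of annotations to spurious information. Anonymous (2026) connects the two subjects. The question, the objective and the binary formula for spurious information under disjoint support all come from that paper. **We replace its asymptotic estimate by explicit bounds with matching instances, for arbitrary artefacts.**

**Continuity of information measures.** Continuity bounds in total variation are known for mutual information (Zhang, 2007; Shirokov, 2017), and sharp ones for conditional entropy (Alhejji & Smith, 2020; Berta et al., 2026). At distance $\tau$ they have order $\tau\log((K+1)/\tau)$. Even a pure certificate allows $\tau$ of order $\varepsilon$, so they give $\varepsilon\log((K+1)/\varepsilon)$ here. **Our bounds have neither this logarithm nor an explicit dependence on $K$, and they improve with the reference.**

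**Divergences under privacy constraints.** Cuff & Yu (2016) bound the information between the input and output of a private mechanism, which is a different quantity from ours. Dong et al. (2020) and Harrison & Manurangsi (2025) give sharp bounds on the divergence between two laws whose log-likelihood ratio has bounded range. Our problem compares the divergences of two such laws from a third. Reduction to binary distributions is a familiar method for such questions (Harremoës & Vajda, 2011), and Dorent et al. (2025) realise extremal pairs for a different inequality as a joint law and the product of its marginals. **The constant of Dong et al. is the endpoint $x=0$ of the curve $\Phi_\varepsilon$.**

## 5 Limitations

The lower bounds describe what a certificate alone implies, and a particular algorithm may do better. The extremal instances for Theorems 3.2 and 3.6 use rare predictions and unrestricted $K$, so smaller bounds may hold for fixed $K$ or large foreground area. For $\delta>0$ and overlapping artefacts, we do not determine the term linear in $\kappa$. As in Anonymous (2026), probabilities average over the randomness of training and unlearning. We report no experiments.

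## 6 Conclusion

An unlearning certificate controls spurious information without any geometric assumption on the artefact. For pure certificates, the exact pixel-level and global guarantees are $\Phi_\varepsilon$ and $G_\varepsilon$. A failure probability adds $\kappa(J+\log(1+1/\kappa))$, up to a term linear in $\kappa$. When artefact and lesion are disjoint, the whole attainable range is explicit.

## A Proofs

### A.1 Preliminaries

For $m,n\ge0$ let

$$\Psi(m,n):=(m+n)\,h\Big(\frac n{m+n}\Big)=n\log\Big(1+\frac mn\Big)+m\log\Big(1+\frac nm\Big),$$

extended by continuity. It is nondecreasing and concave in $n$, and

$$n\log(1+m/n)\le\Psi(m,n)\le n\log(1+m/n)+n.\tag{6}$$

The first lemma is a standard consequence of the chain rule.

**Lemma A.1** (Mixing)**.** *Let $\nu_0,\nu_1$ have masses $m,n$. Let $(S,Y,B)$ have law $\nu_b(s,y)/(m+n)$, with $b\in\{0,1\}$. Then*

$$-\Psi(m,n)\le F(\nu_0)+F(\nu_1)-F(\nu_0+\nu_1)\le(m+n)\,I(B;S,Y)\le\Psi(m,n).$$

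*The first inequality is an equality if the supports of $\nu_0$ and $\nu_1$ share no row and no column.*

*Proof.* All terms are zero if $m+n=0$. Otherwise the second expression, divided by $m+n$, is

$$I(S;Y\mid B)-I(S;Y)=I(B;Y\mid S)-I(B;Y).$$

Now use $0\le I(B;Y)\le H(B)$ and $0\le I(B;Y\mid S)\le I(B;S,Y)\le H(B)$. If no row or column is shared, each of $S$ and $Y$ determines $B$, and the difference equals $-H(B)$. □

The next lemma separates $\varepsilon$ from $\delta$. Decompositions of this type are standard in privacy (Dwork & Roth, 2014). Here the remainder is dominated by $\delta\pi$, which lets $J$ replace the alphabet size.

**Lemma A.2** (Clipping)**.** *Assume (2), and define $\tilde\mu:=\min\{\max\{\hat\mu,e^{-\varepsilon}\mu\},e^\varepsilon\mu\}$ cell by cell. Then $\|\hat\mu-\tilde\mu\|_1\le\delta$ and*

$$|F(\hat\mu)-F(\tilde\mu)|\le\delta\Big[J+\log(4e)+\log\Big(1+\frac{\min\{\hat p,e^\varepsilon p\}}\delta\Big)\Big],\tag{7}$$

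*where the right side is $0$ if $\delta=0$. If $p,\hat p>0$ and $\kappa=\delta/\hat p$, then*

$$|\hat I-I(\tilde\mu)|\le\rho(\kappa,J)+\kappa\big(I(\tilde\mu)+\log(4e)\big).\tag{8}$$

*Proof.* If $\delta=0$, then $\tilde\mu=\hat\mu$. Let $\delta>0$. Put $\mu_0=\min\{\hat\mu,\tilde\mu\}$, $\nu_+=\hat\mu-\mu_0$ and $\nu_-=\tilde\mu-\mu_0$.

By (2), $\hat\mu-e^\varepsilon\mu\le\delta\pi$ and $e^{-\varepsilon}\mu-\hat\mu\le\delta\pi$. The measures $\nu_\pm$ have disjoint supports, so $\nu_++\nu_-\le\delta\pi$. This gives the $\ell_1$ bound. Also, $m:=|\mu_0|\le\min\{\hat p,e^\varepsilon p\}$.

Apply Lemma A.1 to $\nu_\pm$ and $\delta\pi-\nu_\pm$. Since $F\ge0$,

$$0\le F(\nu_\pm)\le F(\delta\pi)+\delta\log2=\delta(J+\log2).$$

Apply it next to $\mu_0$ and $\nu_\pm$. Using $|\nu_+|+|\nu_-|\le\delta$ and the concavity and monotonicity of $\Psi$,

$$\begin{aligned}|F(\hat\mu)-F(\tilde\mu)|&\le|F(\nu_+)-F(\nu_-)|+\Psi(m,|\nu_+|)+\Psi(m,|\nu_-|)\\&\le\delta(J+\log2)+2\Psi(m,\delta/2).\end{aligned}$$

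By (6), $2\Psi(m,\delta/2)\le\delta[1+\log2+\log(1+m/\delta)]$. This proves (7). Finally,

$$\hat p\,\big(\hat I-I(\tilde\mu)\big)=F(\hat\mu)-F(\tilde\mu)+(|\tilde\mu|-\hat p)\,I(\tilde\mu),$$

and $|\tilde\mu|$ is within $\delta$ of $\hat p$. This gives (8). □

**Binary identities.** For $0<t<1$ put $\Lambda_t(L):=tL+\log(1-t+te^{-L})$. This function increases strictly from $0$ to $\infty$ on $[0,\infty)$. If $L=\operatorname{logit}t-\operatorname{logit}q$, direct substitution gives

$$d(t\|q)=\Lambda_t(L),\qquad d(T(t)\|q)=d(T(t)\|t)+d(t\|q)+(T(t)-t)L.\tag{9}$$

In particular $\Phi_\varepsilon(x)\ge x$.

### A.2 Proof for Lemma 2.2

*Proof.* (a) Condition on the training set and on $(X,Y,S)$. Apply Definition 2.1 to the set of models that label pixel $(i,j)$ of $X$ as $k$, and to its complement. The resulting inequalities are affine, so they survive averaging conditionally on $(S_{ij},Y_{ij})$.

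(b) Let $\beta=(1-\delta)/(1+e^\varepsilon)$. The laws

$$R=(\delta,\ e^\varepsilon\beta,\ \beta,\ 0),\qquad\hat R=(0,\ \beta,\ e^\varepsilon\beta,\ \delta)$$

on $\{1,2,3,4\}$ satisfy the inequalities of Definition 2.1. The subset of $[0,1]^2$ defined by (2)–(3) is the convex hull of

$$(0,0),\quad(\delta,0),\quad(1-\beta,\beta),\quad(1,1-\delta),\quad(1,1)$$

and their reflections in the diagonal. These points are $(R(A),\hat R(A))$ for the initial and final segments $A$ of $\{1,2,3,4\}$. Hence, for each pixel and each cell $(s,y)$, some function $\phi_{ijsy}:\{1,2,3,4\}\to[0,1]$ has mean $w(s,y)$ under $R$ and mean $\hat w(s,y)$ under $\hat R$.

Index models by $(\omega,U)$, with $U$ uniform on $[0,1]$ and independent of $\omega$. The model reads $(S_{ij},Y_{ij})=(s,y)$ from $X$. It predicts $k$ if $U<\phi_{ijsy}(\omega)$ and $0$ otherwise. Drawing $\omega$ from $R$ for the reference and from $\hat R$ for the unlearned model gives the required pair. □

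### A.3 Extremal Instances

**Lemma A.3** (Cyclic laws)**.** *Let $0<q\le t<1$. There are laws $P_n$ on finite product sets, and functions $f_n$ with values in $\{e^{-\varepsilon},e^\varepsilon\}$, such that*

$$I(P_n)=d(t\|q),\qquad I(f_nP_n)\to d(T(t)\|q),\qquad|f_nP_n|\to te^\varepsilon+(1-t)e^{-\varepsilon}.$$

*Proof.* First let $q=l/m$ be rational. In $\mathbb Z_m^2$ take $A=\{(s,y):y-s\in\{0,\dots,l-1\}\}$. Let $P$ spread mass $t$ uniformly on $A$ and mass $1-t$ uniformly off $A$. Its marginals are uniform, so $I(P)=d(t\|q)$. Put $f=e^\varepsilon$ on $A$ and $f=e^{-\varepsilon}$ elsewhere. The normalisation of $fP$ has the same form with $T(t)$ in place of $t$. All three claims therefore hold with equality.

For general $q$, take rationals $q_n\to q$. Since $d(t\|q)<\log(1/q)$, for large $n$ there is a unique $t_n\in[q_n,1)$ with $d(t_n\|q_n)=d(t\|q)$. Continuity and strict monotonicity give $t_n\to t$. Apply the rational case to $(t_n,q_n)$. □

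Put $w_0:=1/(1+e^\varepsilon)$. Both pairs $(w_0,e^{\pm\varepsilon}w_0)$ satisfy (2)–(3) with $\delta=0$. Indeed, $1-w_0=e^\varepsilon(1-e^\varepsilon w_0)$, and

$$e^\varepsilon(1-w_0)-(1-e^{-\varepsilon}w_0)=w_0(e^\varepsilon-e^{-\varepsilon})(e^\varepsilon-1)\ge0.$$

The remaining inequalities are immediate.

**The two-block instance.** Take a law $P$ with $I(P)=x$, a function $f$ with values in $\{e^{\pm\varepsilon}\}$, and a target $J>0$. For small $\theta>0$, choose a law $P_+$ on new rows and new columns with

$$I(P_+)=\frac{J-h(\theta)-\theta x}{1-\theta}.$$

This is possible because cyclic laws realise every nonnegative value. Let $\pi=\theta P+(1-\theta)P_+$. By Lemma A.1, $I(\pi)=J$.

Set $(w,\hat w)=(w_0,fw_0)$ on the first block and $(w,\hat w)=(0,\delta)$ on the second. Use this choice at every pixel, with $X=(S,Y)$. Lemma 2.2(b) provides a certified pair that predicts only $0$ and $k$, and has

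$$p=\theta w_0,\qquad I_0=x,\qquad\hat\mu=p\,fP+(1-\theta)\delta P_+.\tag{10}$$

As $\theta\to0$, we have $I(P_+)\to J$.

### A.4 Proof for Theorem 3.2

*Proof.* (a) Since $\log(4e)<3$, by (8) it suffices to prove

$$I(\tilde\mu)\le\Phi_\varepsilon(I_0).\tag{11}$$

Let $P=\mu/p$, let $Q$ be the product of its marginals, and put $x=I_0=D(P\|Q)$. Write $\tilde\mu=f\mu$ with $e^{-\varepsilon}\le f\le e^\varepsilon$, and let $P_f=fP/|fP|$. Mutual information is the least divergence from a product law, so $I(\tilde\mu)\le D(P_f\|Q)$.

The function $f$ is a convex combination of functions $f'$ with values in $\{e^{\pm\varepsilon}\}$. Hence $P_f$ is a convex combination of the corresponding laws $P_{f'}$. By convexity of $D(\cdot\|Q)$, it is enough to bound $D(P_f\|Q)$ when $f=e^\varepsilon$ on a set $A$ and $f=e^{-\varepsilon}$ off it.

Let $t=P(A)$. If $t\in\{0,1\}$, then $D(P_f\|Q)=x\le\Phi_\varepsilon(x)$. Otherwise, let $u$ and $v$ be the conditional $P$-means of $\log(P/Q)$ on $A$ and off $A$. Then $x=tu+(1-t)v$ and

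$$D(P_f\|Q)=d(T(t)\|t)+x+(T(t)-t)(u-v).\tag{12}$$

Jensen's inequality on $A$ and on its complement gives

$$1\ge\mathbb E_P[Q/P]\ge te^{-u}+(1-t)e^{-v}=\exp\big(\Lambda_t(u-v)-x\big).$$

Thus $u-v\le L$, where $L\ge0$ solves $\Lambda_t(L)=x$. Since $T(t)>t$, comparing (12) with (9) gives $D(P_f\|Q)\le d(T(t)\|q(t,x))$. This proves (11). The exchanged statement follows from the symmetry of (2).

(b) Use (10) with $x=I_0$ and

$$\delta=\frac{\kappa\,p\,|fP|}{1-(1-\theta)\kappa}.$$

Then $\delta/\hat p=\kappa$, and $\delta<1$ for small $\theta$. The second block has weight $(1-\theta)\kappa$ under $\hat\mu/\hat p$. By the equality case of Lemma A.1,

$$\hat I\to(1-\kappa)I(fP)+\kappa J+h(\kappa)\qquad(\theta\to0).$$

By Lemma A.3, $I(fP)$ can be made arbitrarily close to $\Phi_\varepsilon(I_0)$. Finally, $h(\kappa)\ge\kappa\log(1/\kappa)\ge\kappa\log(1+1/\kappa)-\kappa$. □

### A.5 Proof for Proposition 3.3

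*Proof.* Write $\Gamma=e^{2\varepsilon}$ and $z=1+(\Gamma-1)t$. Then

$$\log\Gamma=(\Gamma-1)x_*,\qquad T(t)-t=\frac{(\Gamma-1)t(1-t)}z,\qquad d(T(t)\|t)=\frac{\Gamma t}z\log\Gamma-\log z.$$

*Item 1.* Let $V(t)=d(T(t)\|q(t,x))$, and let $L\ge0$ solve $\Lambda_t(L)=x$. Substituting $tL=x-\log(1-t+te^{-L})$ in (9) gives

$$V(t)=\Gamma\,\frac{x+(\Gamma-1)t\,x_*}{1+(\Gamma-1)t}-\frac{E(t)}z,$$

where

$$E(t):=z\log z+(\Gamma-1)(1-t)\log(1-t+te^{-L}).$$

We have $z\log z\ge z-1$ and $(1-t)\log(1-t)\ge-t$, so $E(t)\ge0$. Hence $V(t)\le\Gamma\max\{x,x_*\}$.

For fixed $x>0$ and $t\to0$, we have $L\ge x/t\to\infty$, so $E(t)=o(t)$. Thus

$$V(t)=\Gamma x+\Gamma(\Gamma-1)(x_*-x)\,t+o(t).$$

This proves item 1 for $x>0$. For $x=0$, simply note that $V(t)=d(T(t)\|t)>0$.

*Item 2.* Fix $t$, and put $\xi=1-2t$ and $\beta=t(1-t)=(1-\xi^2)/4$. For $L>0$ let $\chi=\coth(L/2)$. Differentiation gives $\Lambda_t'(L)=2\beta/(\xi+\chi)$. We also have

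$$4+(1+\xi^2)(\chi^2-1)-(\xi+\chi)^2=(\xi\chi-1)^2+2(1-\xi^2)\ge0.$$

Now $\chi^2-1=\sinh^{-2}(L/2)\le4/L^2$, and $1+\xi^2\le(1-\xi^2)^{-2}=1/(16\beta^2)$. Therefore $(\xi+\chi)^2\le4+1/(4\beta^2L^2)$, and

$$\Lambda_t'(L)\ge\frac{\beta^2L}{\sqrt{\beta^2L^2+1/16}}.$$

Integrating from $0$ gives $\Lambda_t(L)+1/4\ge\sqrt{\beta^2L^2+1/16}$. Equivalently, for all $t$ and all $L\ge0$,

$$\big(t(1-t)L\big)^2\le\Lambda_t(L)^2+\Lambda_t(L)/2.\tag{13}$$

Now fix $q$ instead. Define $t_L$ by $\operatorname{logit}t_L=\operatorname{logit}q+L$, and let $y(L)=d(t_L\|q)=\Lambda_{t_L}(L)$. Then $y'(L)=t_L(1-t_L)L$. By (13), for $L>0$,

$$\frac{\mathrm d}{\mathrm dL}\operatorname{arsinh}\sqrt{2y}=\frac{y'}{\sqrt{2y+4y^2}}\le\frac12.$$

Replacing $t$ by $T(t)$ increases $L$ by $2\varepsilon$. Integrating over this interval and taking the supremum over $t$ proves item 2.

*Item 3.* For $x=0$ we have $q=t$ and $V(t)=\Gamma x_*(1-1/z)-\log z$. The maximum is at $z=\Gamma x_*\in(1,\Gamma)$ and equals $x_*-1-\log x_*$. Since $y'(L)\le L/4$, we also have $V(t)=y(2\varepsilon)\le\varepsilon^2/2$. □

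### A.6 Proof for Theorem 3.4

*Proof.* Let $\nu$ be a measure on the support of $\pi$, with triple $(a,b,c)$ and mass $m$. The ratio of $\nu/m$ to the product of its marginals is $m/(a+c)$ on lesion cells, $m/(b+c)$ on artefact cells, and $cm/((a+c)(b+c))$ at $(0,0)$. Hence, for every $K$,

$$F(\nu)=g(a,b,c)=\int_0^a\!\!\int_0^b\frac{\mathrm dv\,\mathrm du}{c+u+v}=ab\int_0^1\!\!\int_0^1\frac{\mathrm dv\,\mathrm du}{c+au+bv},\tag{14}$$

where all terms are zero if $ab=0$. So $g$ is nondecreasing in $a$ and $b$, and nonincreasing in $c$. Since $I(\nu)$ depends only on the triple, it equals the information of a binary pair and is at most $\log2$.

(a) Conditions (2)–(3) say exactly that $w^-\le\hat w\le w^+$. This gives the box, and monotonicity of $g$ gives (4). Conversely, we may interpolate between $w^-$ and $w^+$ separately on the three regions and at each pixel. Lemma 2.2(b) realises every such choice.

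(b) Both $J$ and $I(\tilde\mu)$ are at most $\log2$, and $\log(16e)<4$. So (8) gives $|\hat I-I(\tilde\mu)|\le r$. It remains to show that

$$e^{-\gamma}I_0\le I(\tilde\mu)\le e^\gamma I_0.$$

Passing from $\mu$ to $\tilde\mu$ multiplies each of $a,b,c$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. By the last expression in (14), $g$ changes by a factor in $[e^{-3\varepsilon},e^{3\varepsilon}]$. Dividing by the mass proves the claim for $\gamma=4\varepsilon$.

Now let $\alpha\le1/e$. If $ab=0$, both informations vanish, so assume $a,b>0$. Write $I=g/(a+b+c)$ and $E_a=a\,\partial_a\log I$. Define $E_b$ and $E_c$ likewise, with $E_c=0$ if $c=0$. Three facts follow:

- $E_a+E_b+E_c=0$, because $I$ is homogeneous of degree zero.
- $E_c\le0$, because $I$ is nonincreasing in $c$.
- $E_b\le1$, because $I/b$ is nonincreasing in $b$ by (14).

To bound $E_a$, normalise so that $a+b+c=1$. Then $\partial_ag=-\log(1-b)$. Reflecting both variables in the first integral of (14) gives

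$$g=\int_0^a\!\!\int_0^b\frac{\mathrm dv\,\mathrm du}{1-u-v}\ge\int_0^a\!\!\int_0^b\frac{\mathrm dv\,\mathrm du}{(1-u)(1-v)}=\log(1-a)\log(1-b).$$

So at any triple with background fraction $\alpha'=(b+c)/(a+b+c)$,

$$E_a\le(1-\alpha')\Big(\frac1{\log(1/\alpha')}-1\Big).\tag{15}$$

Join the triples of $\mu$ and $\tilde\mu$ by coordinatewise geometric interpolation, with parameter $\tau\in[0,1]$. The ratio $a/(b+c)$ is at least $e-1$ at $\tau=0$, and hence at least $(e-1)e^{-2\varepsilon\tau}$ at time $\tau$. By concavity, $\log(1+(e-1)u)\ge u$ on $[0,1]$. Thus $\log(1/\alpha')\ge e^{-2\varepsilon\tau}$, and (15) gives $E_a\le e^{2\varepsilon\tau}-1$. Consequently,

$$\Big|\frac{\mathrm d\log I}{\mathrm d\tau}\Big|\le\varepsilon\big(|E_a|+|E_b|+|E_c|\big)=2\varepsilon\big((E_a)_++(E_b)_+\big)\le2\varepsilon e^{2\varepsilon\tau}.$$

Integrating over $[0,1]$ gives $\gamma=e^{2\varepsilon}-1$.

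(c) Take $K=1$, $X=(S,Y)$, $\delta=0$ and $w\equiv w_0$. By Appendix A.3, each of $a,b,c$ may be multiplied by either $e^\varepsilon$ or $e^{-\varepsilon}$.

As $a/c,b/c\to0$, (14) gives $I\sim ab/c^2$. The factors $(e^\varepsilon,e^\varepsilon,e^{-\varepsilon})$ then give $\hat I/I_0\to e^{4\varepsilon}$.

As $b\to0$ with $a/c$ fixed, $I\sim b\log(1+a/c)/(a+c)$. The factors $(e^{-\varepsilon},e^\varepsilon,e^{-\varepsilon})$ give $\hat I/I_0\to e^{2\varepsilon}$. Choosing $a/c>e-1$ ensures $\alpha\le1/e$ for small $b$.

For the last claim, give the lesion probability $\theta$ and the artefact probability $1-\theta$. Take $(w,\hat w)=(1,1)$ on the lesion and $(0,\delta)$ on the artefact. Then $I_0=\alpha=0$ and $\hat I=h((1-\theta)\kappa)$. As $\theta,\kappa\to0$, this is $(1+o(1))\,\kappa\log(1/\kappa)$. □

### A.7 Proof for Theorem 3.6

*Proof.* Write $C_\lambda=C(e^\varepsilon/\lambda,e^{-\varepsilon}/\lambda)$.

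(a) Fix a pixel, a class and $\lambda>e^\varepsilon$. We claim that

$$F(\tilde\mu)\le\lambda\big(F(\mu)+p\,C_\lambda\big).\tag{16}$$

This is trivial if $p=0$. Otherwise write $\tilde\mu=f\mu$ with $e^{-\varepsilon}\le f\le e^\varepsilon$, and apply Lemma A.1 to $\nu_1=\tilde\mu$ and $\nu_0=\lambda\mu-\tilde\mu$. Since $F(\nu_0)\ge0$,

$$F(\tilde\mu)\le\lambda F(\mu)+\lambda p\,I(B;S,Y).$$

Here $(S,Y)\sim\mu/p$ and $\mathbb P(B=1\mid S,Y)=f/\lambda$, so

$$I(B;S,Y)=h(\mathbb Ef/\lambda)-\mathbb E\,h(f/\lambda).$$

On $[e^{-\varepsilon}/\lambda,e^\varepsilon/\lambda]$, the function $h$ lies above its chord. Replacing $h$ by that chord in the last term shows $I(B;S,Y)\le C_\lambda$. This proves (16).

Now sum (7) and (16) over pixels, and apply Jensen's inequality to the logarithm. For each class $k$,

$$\mathcal S_k(\hat Z)\le\lambda M(x+C_\lambda)+N\delta\big[\bar J+\log(4e)+\log(1+e^\varepsilon/\bar\kappa)\big],$$

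where the second term is absent if $\delta=0$. We have $\log(1+e^\varepsilon/\bar\kappa)\le\varepsilon+\log(1+1/\bar\kappa)$. Maximising over $k$ and taking the infimum over $\lambda$ proves (a). The exchanged statement follows by symmetry.

(b) We first show that

$$\sup\big\{F(fP):\ I(P)=x,\ f\text{ takes values in }\{e^{\pm\varepsilon}\}\big\}\ge G_\varepsilon(x).\tag{17}$$

For $\lambda\ge e^\varepsilon$, the objective defining $C_\lambda$ is jointly continuous, strictly concave in $t$, and zero at $t=0$ and $t=1$. Its maximiser $t=t_\lambda$ is therefore unique, lies in $(0,1)$, and depends continuously on $\lambda$. For $\lambda>e^\varepsilon$ set

$$z=te^\varepsilon+(1-t)e^{-\varepsilon},\qquad q=t\,\frac{\lambda-e^\varepsilon}{\lambda-z},\qquad\text{so that}\qquad1-q=(1-t)\frac{\lambda-e^{-\varepsilon}}{\lambda-z}.$$

Then $0<q<t$. Write $(t_1,t_2)=(t,1-t)$ and $(f_1,f_2)=(e^\varepsilon,e^{-\varepsilon})$. Since $T(t)=te^\varepsilon/z$,

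$$\begin{aligned}z\,d(T(t)\|q)-\lambda\,d(t\|q)&=\sum_{l=1}^2t_l\Big[f_l\log\frac{f_l}z+(\lambda-f_l)\log\frac{\lambda-f_l}{\lambda-z}\Big]\\&=\lambda\sum_{l=1}^2t_l\,d\Big(\frac{f_l}\lambda\,\Big\|\,\frac z\lambda\Big)=\lambda C_\lambda.\end{aligned}\tag{18}$$

As $\lambda\downarrow e^\varepsilon$, $t$ tends to a point of $(0,1)$ and $q\to0$, so $d(t\|q)\to\infty$. As $\lambda\to\infty$, both $q/t$ and $(1-q)/(1-t)$ tend to $1$, so $d(t\|q)\to0$.

If $x>0$, some $\lambda$ therefore has $d(t\|q)=x$. For this $\lambda$, (18) gives $z\,d(T(t)\|q)=\lambda(x+C_\lambda)\ge G_\varepsilon(x)$. Lemma A.3 then yields (17).

If $x=0$, let $\lambda\to\infty$. The same two ratios and (18) give

$$z\,d(T(t)\|t)=z\,d(T(t)\|q)+o(1)\ge\lambda C_\lambda+o(1)\ge G_\varepsilon(0)+o(1).$$

Lemma A.3, applied to the pairs $(t,t)$, yields (17) in this case too.

Now use the two-block instance (10) with target $\bar J$ and $\delta=\bar\kappa p$, which is below $1$ for small $\theta$. It has $M=Np$ and the required parameters. By the equality case of Lemma A.1,

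$$\frac{\mathcal S_{\rm global}(\hat Z)}M=\frac{F(\hat\mu)}p\ \longrightarrow\ F(fP)+\bar\kappa\bar J+\Psi(|fP|,\bar\kappa)\qquad(\theta\to0).$$

Since $|fP|\ge e^{-\varepsilon}$, (6) gives $\Psi(|fP|,\bar\kappa)\ge\bar\kappa\log(1+1/\bar\kappa)-\varepsilon\bar\kappa$. Together with (17), this proves (b).

(c) On $[v,u]\subset(0,1)$ we have $-h''\le1/(v(1-u))$. Hence $h$ exceeds its chord there by at most $(u-v)^2/(8v(1-u))$. It follows that $C_\lambda\le A/(\lambda-e^\varepsilon)$, where $A=e^\varepsilon\sinh^2(\varepsilon)/2$. With $\lambda=e^\varepsilon+\tau$,

$$G_\varepsilon(x)\le\inf_{\tau>0}\,(e^\varepsilon+\tau)\Big(x+\frac A\tau\Big)=\big(\sqrt{e^\varepsilon x}+\sqrt A\big)^2.$$

This is the stated bound. □

### A.8 Proof for Proposition 3.7

*Proof.* We use the inequality $\operatorname{Adv}(P)\le\sqrt{I(P)/2}$, valid for every finite joint law $P$ (Anonymous, 2026, Proposition 3.6). To recall its proof, let $Q$ be the product of the marginals of $P$. Each row of $P-Q$ sums to zero, so

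$$\operatorname{Adv}(P)\le\sum_s\max_y\,(P-Q)(s,y)\le\mathrm{TV}(P,Q),$$

and Pinsker's inequality applies.

Let $\hat P=\hat\mu/\hat p$ and $\tilde P=\tilde\mu/|\tilde\mu|$. By Lemma A.2,

$$\|\hat P-\tilde P\|_1\le\frac{\|\hat\mu-\tilde\mu\|_1+\big||\tilde\mu|-\hat p\big|}{\hat p}\le2\kappa,$$

so $\mathrm{TV}(\hat P,\tilde P)\le\kappa$. Each of the two terms defining $\operatorname{Adv}$ is a maximum of probabilities of events, and hence changes by at most $\kappa$. By (11),

$$\operatorname{Adv}(\hat P)\le\operatorname{Adv}(\tilde P)+2\kappa\le\sqrt{\Phi_\varepsilon(I_0)/2}+2\kappa.$$

The bound for $I_0=0$ follows from item 3 of Proposition 3.3.

For the example, let $\pi$ be uniform on $\{0,1\}^2$ and $w\equiv w_0$. Put $\hat w=e^\varepsilon w_0$ on the diagonal and $\hat w=e^{-\varepsilon}w_0$ off it. By Appendix A.3 and Lemma 2.2(b), an $(\varepsilon,0)$-certified pair realises this choice. It has $I_0=0$ and advantage $T(1/2)-1/2=\tanh(\varepsilon)/2$. □
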